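\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\p}{\mathbf{p}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bl}{\bm{\ell}}

\begin{document}

\title{Efficient Nonparametric Estimation of Relative Effects\\ for Clustered Data in Factorial Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In factorial designs with clustered and partly missing data, relative effects are usually estimated from weighted empirical distribution functions. The central limit theorem of Harrar and Cui for such an estimator requires bounded cluster sizes, and its covariance matrix depends on a choice of weights. In this article, the smallest attainable covariance matrix is determined, and a closed-form rank estimator that attains it is constructed. The estimator is asymptotically normal uniformly over all marginal distributions and all forms of dependence within clusters, for any number of periods and with no condition on the cluster sizes. Its covariance matrix can be estimated with the same uniformity. For bounded sizes it is asymptotically at least as precise as every weighted estimator. Weighting alone does not reach the bound: with at most $M$ conditionally independent replicates per cluster, the best weights lose a factor of up to $(1+\sqrt M)^2/(4\sqrt M)$ in variance. This constant is sharp. It is also the smallest factor within which any estimator can approach the bound uniformly over such distributions.
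\end{abstract}

\textbf{keywords}: Dependent replicates, Factorial design, Missing data, Nonparametric relative effect, Semiparametric efficiency

\section{Introduction}

Many trials record an outcome several times on each subject, in each of several periods, and lose some visits or entire periods along the way. When the outcome is ordinal or heavily skewed, it is natural to compare the cells of the design through the relative effects
\[
p_a=\int G\,dF_a,\qquad G=\frac1d\sum_{b=1}^dF_b,
\]
where $F_1,\dots,F_d$ are the marginal distribution functions of the cells. These effects extend the Wilcoxon-Mann-Whitney effect and involve no model for the dependence within a subject. The precision with which they can be estimated, however, depends on that dependence.

\cite{brunner2017} developed inference on $\p=(p_1,\dots,p_d)^\top$ in factorial designs. Two-sample problems with dependent replicates were treated by \cite{larocque2010} and \cite{roy2019}, and partially complete clusters by \cite{cui2021}. \cite{harrar2021} combined several groups, two periods and partially complete clusters. Their Theorem 4.1 gives the asymptotic normality of an estimator that weights clusters by their sizes, and their Theorem 4.2 gives a consistent covariance estimator. Both assume bounded cluster sizes. They left open the extension to more periods and the use of the intra-cluster dependence to improve the weights. The first question was answered by \cite{rubarth2022}. More recently, \cite{dobler2026} obtained asymptotically exact tests for repeated measurements with random missingness. All of these estimators use weighted empirical distribution functions, and the weight of an observation does not depend on its value.

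A different line of work studies efficient estimation under constraints on marginal distributions. \cite{bickel1991} treated known marginals and \cite{peng2005} treated equal but unknown marginals, in both cases for one sample of identically distributed pairs and under regularity conditions on the joint law. \cite{berrett2024} constructed efficient estimators from a complete sample supplemented by incomplete ones, assuming smooth conditional distributions, and \cite{graham2024} characterized influence functions in general data fusion models. We take two ideas from this literature. One is to express the bound as a quadratic minimization over additive functions. The other, from \cite{peng2005}, is to correct an empirical estimator by least squares on an estimated basis. These results do not cover the model of \cite{harrar2021}, in which each cluster may have its own, possibly singular, joint law.

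Our aim is to replace the central limit theorem of \cite{harrar2021} by one whose covariance matrix cannot be improved. We construct a rank estimator $\widetilde\p$ that is asymptotically normal uniformly over the whole model, with no bound or moment condition on the cluster sizes (Theorem \ref{thm:clt}). Its covariance matrix is asymptotically at most an explicit matrix $\V^*$. For bounded sizes it is also, uniformly, at most that of any weighted estimator (Theorem \ref{thm:cov}). No estimator improves on $\V^*$ in the local minimax sense (Theorem \ref{thm:lower}). We then answer the question about weights by finding, in two standard settings, exactly how far the best weights can fall short of $\V^*$ (Theorems \ref{thm:kappa} and \ref{thm:missing}).

Section \ref{sec:example} shows by an example why weights are not enough. The model is given in Section \ref{sec:model}. The estimator, its limit theory and the lower bound occupy Section \ref{sec:theory}, and tests and confidence intervals follow in Section \ref{sec:tests}. Section \ref{sec:comparison} contains the comparison with weighted estimators, and Section \ref{sec:discussion} concludes. Three technical arguments are deferred to the Appendix.

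\section{Motivating Example}\label{sec:example}

In the asthma trial of \cite{noonan2017}, analyzed by \cite{harrar2021}, the quality of life of each child was recorded at up to four visits per winter. Consider a simplified trial of this kind with two arms of equal size and one period. Let $M\ge2$ and $\rho_M=1/(1+\sqrt M)$. In each arm a fraction $\rho_M$ of the subjects has $M$ visits, and the others have one. Independently of the number of visits, a subject is a severe case with probability $\gamma$, where $3\gamma(1-\gamma)=\rho_M$, and a mild case otherwise. Given this status, the scores are independent and uniform on $[0,\gamma]$ for a severe case and on $[\gamma,1]$ for a mild case. Both marginal distributions are then uniform on $[0,1]$.

To estimate a marginal distribution one must estimate the proportion of severe cases and the distribution within each class. A second visit says nothing new about the proportion, so here all subjects should count equally. For the distribution within a class, all visits should count equally. No single set of weights does both. Table \ref{tab:example} shows the resulting loss, computed in Section \ref{sec:comparison}. The estimator proposed below removes this loss without being told that the two classes exist.

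\begin{table}[htb]
\centering
\caption{Asymptotic variance of estimators of $p_2-p_1$, divided by that of the proposed estimator.}\label{tab:example}
\begin{tabular}{|l|c|c|c|c|c|}\hline
Weights & General $M$ & $M=4$ & $M=9$ & $M=25$ & $M=100$\\\hline
Equal for visits, or equal for subjects & $(M+1)/(2\sqrt M)$ & 1.250 & 1.667 & 2.600 & 5.050\\\hline
Best possible & $(1+\sqrt M)^2/(4\sqrt M)$ & 1.125 & 1.333 & 1.800 & 3.025\\\hline
\end{tabular}
\end{table}

\section{Nonparametric Model and Hypothesis}\label{sec:model}

\subsection{Statistical Model}

The combinations of group and period are called cells and are numbered $a=1,\dots,d$, with $d$ fixed. There are $n$ clusters. Cluster $k$ has $m_{ka}\ge0$ visits in cell $a$, with responses
\[
\X_k=(X_{kav}:\ 1\le a\le d,\ 1\le v\le m_{ka}).
\]
The size vectors $\m_k=(m_{k1},\dots,m_{kd})\ne\mathbf 0$ are non-random and may depend on $n$. Zero entries describe both group membership and missing periods. The pre-post design with $T$ groups has $d=2T$, and each $\m_k$ is then supported on one or both cells of a single group.

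The model $\mathcal M_n$ consists of all laws under which $\X_1,\dots,\X_n$ are independent and, for some $F_1,\dots,F_d$,
\[
X_{kav}\sim F_a\qquad\text{for all }k,a,v.
\]
The dependence within a cluster is arbitrary and may differ between clusters. To allow ties we use normalized distribution functions, $F_a(x)=E\,c(x-X_{kav})$, where $c(u)=0,\frac12,1$ for $u<0$, $u=0$, $u>0$. A distribution function is identified with its measure. Let $n_a$ be the number of clusters with $m_{ka}\ge1$.

\begin{assumption}\label{as:balance}
$n\to\infty$ and $n/n_a\le N_0<\infty$ for $a=1,\dots,d$.
\end{assumption}

\begin{assumption}\label{as:bounded}
$m_{ka}\le M$ for all $n,k,a$.
\end{assumption}

These are the two assumptions of \cite{harrar2021}. Assumption \ref{as:balance} is in force throughout. Assumption \ref{as:bounded} is used only where it is stated.

For any integer $M\ge1$, the \emph{$M$-type} of cluster $k$ is the componentwise minimum $t=\m_k\wedge M$. We write $\pi^M_{nt}$ for the fraction of clusters of $M$-type $t$, and $\X_k^M$ for the subvector of $\X_k$ with $v\le M$.

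\subsection{Hypotheses}

Hypotheses have the form $H_0^p:\mathbf T\p=\mathbf 0$ for an orthogonal projection $\mathbf T$. With $T$ groups and $L$ periods, the choices $\mathbf P_T\otimes L^{-1}\mathbf J_L$, $T^{-1}\mathbf J_T\otimes\mathbf P_L$ and $\mathbf P_T\otimes\mathbf P_L$ express the absence of an intervention, a time and an interaction effect. Here $\mathbf J_L$ is the matrix of ones and $\mathbf P_L=\mathbf I_L-L^{-1}\mathbf J_L$. Single comparisons are written $\bl^\top\p$ with $\bl\in\mathbb R^d$.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Estimator of the Effect Size Vector}

Define $\bm\phi_a=(\phi_{a1},\dots,\phi_{ad})^\top$ by
\[
\phi_{ab}(x)=1\{a=b\}\Big\{G(x)-\int G\,dF_a\Big\}-\frac1d\Big\{F_b(x)-\int F_b\,dF_a\Big\}.
\]
Since $c(u)+c(-u)=1$, any signed measures $F_1',\dots,F_d'$ of total mass one, with average $G'$, satisfy
\begin{equation}\label{eq:identity}
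\int G'\,dF_b'-p_b=\sum_a\int\phi_{ab}\,dF_a'+\int(G'-G)\,d(F_b'-F_b).
\end{equation}

We first describe the weighted estimators. A \emph{weighting} is an array $w_{kav}=w_n(\m_k,a,v)$ with $\sum_{k,v}w_{kav}=n$ for each $a$ and $\sum_v|w_{kav}|\le W$, where $W$ is an arbitrary fixed constant. Put
\[
\widehat F_a^w(x)=\frac1n\sum_{k,v}w_{kav}\,c(x-X_{kav}),\qquad
\bm\zeta_k^w=\sum_{a,v}w_{kav}\,\bm\phi_a(X_{kav}),\qquad
\V_n^w=\frac1n\sum_k\operatorname{Cov}(\bm\zeta_k^w),
\]
and let $\widehat\p^w$ be the vector of relative effects of $\widehat F_1^w,\dots,\widehat F_d^w$. The estimator of \cite{harrar2021} has $w_{kav}=n/\sum_{k'}m_{k'a}$. Their covariance matrix is $(N/n)\V_n^w$, where $N$ is the number of observations.

Our starting point is the weighting $w_{kav}=u_{ka}=n/(n_am_{ka})$, for which $\sum_vu_{ka}\le N_0$ whatever the sizes. For this weighting we write $\widehat F_a$, $\widehat G$, $\widehat\p$, $\bm\zeta_k$ and $\V_n^u$.

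Choose integers $K=K_n\to\infty$ with $K=n^{o(1)}$, for example $K=\lceil\log n\rceil$. Put $\lambda=K^{-d-1}$ and $J_r(y)=\cos(r\pi y)$. Let $j=(t,a,i,r)$ range over $K$-types $t$, cells $a$, visit numbers $1\le i\le t_a$ and frequencies $1\le r\le K$. There are at most $dK^2(K+1)^d$ such indices. For $v\le m_{ka}$ set
\[
e_{jkv}=1\{\m_k\wedge K=t,\ v=i\}-\pi_{nt}^Ku_{ka}.
\]
These coefficients satisfy
\begin{equation}\label{eq:e}
\sum_{k,v}e_{jkv}=0,\qquad\sum_v|e_{jkv}|\le1+N_0.
\end{equation}
Let $\bm\eta_k$ be the vector with entries
\[
\eta_{kj}=\sum_{v=1}^{m_{ka}}e_{jkv}\Big\{J_r(G(X_{kav}))-\int J_r(G)\,dF_a\Big\}.
\]
Let $\widehat{\bm\zeta}_k$ and $\widehat{\bm\eta}_k$ be obtained by replacing every $F_b$ and $G$, also in the centering integrals, by $\widehat F_b$ and $\widehat G$.

The $j$th entry of $\widehat{\mathbf D}=n^{-1}\sum_k\widehat{\bm\eta}_k$ is a rank statistic that compares the $i$th visits of clusters of type $t$ with the whole of cell $a$. In the model it estimates zero. We remove from $\widehat\p$ the part of its error that $\widehat{\mathbf D}$ predicts:
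\begin{equation}\label{eq:estimator}
\widetilde\p=\widehat\p-\widehat{\mathbf B}^\top\widehat{\mathbf D},\qquad
\widehat{\mathbf B}=(\widehat{\mathbf S}+\lambda\mathbf I)^{-1}\widehat{\bm\Gamma},\qquad
\widehat{\mathbf S}=\frac1n\sum_k\widehat{\bm\eta}_k\widehat{\bm\eta}_k^\top,\qquad
\widehat{\bm\Gamma}=\frac1n\sum_k\widehat{\bm\eta}_k\widehat{\bm\zeta}_k^\top.
\end{equation}
This is one ridge regression. It depends on the data only through their ranks and needs no sample splitting.

\subsection{Asymptotic Distribution}

Let $\mathbf S=n^{-1}\sum_kE\bm\eta_k\bm\eta_k^\top$, $\bm\Gamma=n^{-1}\sum_kE\bm\eta_k\bm\zeta_k^\top$ and $\mathbf B=(\mathbf S+\lambda\mathbf I)^{-1}\bm\Gamma$. Define
\[
\bm\xi_k=\bm\zeta_k-\mathbf B^\top\bm\eta_k,\qquad\V_n=\frac1n\sum_k\operatorname{Cov}(\bm\xi_k).
\]
Each $\bm\xi_k$ is a sum of centered functions of single observations. It therefore has mean zero whatever the joint law of cluster $k$.

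Below, $C$ denotes constants that depend only on $d$ and $N_0$, and on $W$ when a general weighting is involved. We write $Y=O_*(\epsilon_n)$ if for every $q\ge1$ we have $(E\|Y\|^q)^{1/q}\le C_qK^{C_q}\epsilon_n$, where $C_q$ may also depend on $q$. Such bounds are uniform over the designs and over $\mathcal M_n$, and $K^{C_q}=n^{o(1)}$. They multiply by H\"older's inequality. Since all dimensions are polynomial in $K$, they can be checked entry by entry.

\begin{theorem}\label{thm:clt}
Under Assumption \ref{as:balance},
\begin{equation}\label{eq:linear}
\widetilde\p-\p=\frac1n\sum_k\bm\xi_k+O_*(n^{-1}).
\end{equation}
Let $\mathbf Z\sim N(\mathbf0,\mathbf I_d)$. For every law in $\mathcal M_n$ and every $f:\mathbb R^d\to\mathbb R$ whose partial derivatives of orders one to three are continuous and bounded by one,
\[
\big|Ef\big(\sqrt n(\widetilde\p-\p)\big)-Ef\big(\V_n^{1/2}\mathbf Z\big)\big|
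+\big\|nE(\widetilde\p-\p)(\widetilde\p-\p)^\top-\V_n\big\|\le CK^Cn^{-1/2}.
\]
The same statements hold for every weighted estimator $\widehat\p^w$, with $\bm\zeta_k^w$ and $\V_n^w$ in place of $\bm\xi_k$ and $\V_n$.
\end{theorem}

\begin{proof}
We use the moment bounds of Lemma \ref{lem:moments} in the Appendix. Consider an expression
\begin{equation}\label{eq:bilinear}
\int h\,(\widehat G^w-G)\,dH,\qquad H=\frac1n\sum_{k,v}\omega_{kv}(\delta_{X_{kav}}-F_a),
\end{equation}
with non-random $h$ and $\omega$ such that $|h|\le CK$ and $\sum_v|\omega_{kv}|\le C$. Both $\widehat G^w-G$ and $H$ are averages over clusters of centered terms, bounded in supremum norm and in total variation respectively. Lemma \ref{lem:moments}(ii) therefore shows that \eqref{eq:bilinear} is $O_*(n^{-1})$. By \eqref{eq:identity},
\begin{equation}\label{eq:weightedlinear}
\widehat\p^w-\p=\frac1n\sum_k\bm\zeta_k^w+O_*(n^{-1}).
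\end{equation}

For any single observation $X$ we have
\begin{equation}\label{eq:pointwise}
\widehat F_b(X)-F_b(X)=O_*(n^{-1/2}).
\end{equation}
Indeed, the cluster containing $X$ contributes at most $N_0/n$, and Lemma \ref{lem:moments}(i) applies to the other clusters conditionally on $X$.

By \eqref{eq:e}, $\widehat D_j=\int J_r(\widehat G)\,dH_j$, where $H_j=n^{-1}\sum_{k,v}e_{jkv}\delta_{X_{kav}}$ is of the form in \eqref{eq:bilinear}. Taylor's formula gives
\[
\Big|\widehat D_j-\frac1n\sum_k\eta_{kj}-\int J_r'(G)(\widehat G-G)\,dH_j\Big|
\le\frac{CK^2}n\sum_{k,v}|e_{jkv}|\,(\widehat G-G)^2(X_{kav}).
\]
The integral is of the form \eqref{eq:bilinear}. The right side is $O_*(n^{-1})$ by \eqref{eq:e}, \eqref{eq:pointwise} and Minkowski's inequality. Hence
\begin{equation}\label{eq:D}
\widehat{\mathbf D}=\frac1n\sum_k\bm\eta_k+O_*(n^{-1})=O_*(n^{-1/2}).
\end{equation}

Next let $h$ be one of $F_b$, $G$ and $J_r(G)$, and let $\widehat h$ be its empirical version. By \eqref{eq:pointwise}, $\widehat h(X)-h(X)=O_*(n^{-1/2})$. Moreover,
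\[
\int\widehat h\,d\widehat F_a-\int h\,dF_a=\int(\widehat h-h)\,d\widehat F_a+\int h\,d(\widehat F_a-F_a)=O_*(n^{-1/2})
\]
by Minkowski's inequality and Lemma \ref{lem:moments}(i). Thus, uniformly in $k$,
\begin{equation}\label{eq:plugin}
\widehat{\bm\zeta}_k-\bm\zeta_k=O_*(n^{-1/2}),\qquad\widehat{\bm\eta}_k-\bm\eta_k=O_*(n^{-1/2}).
\end{equation}
All entries of these four vectors are bounded by $C$. Lemma \ref{lem:moments}(i) now shows that $\widehat{\mathbf S}-\mathbf S$ and $\widehat{\bm\Gamma}-\bm\Gamma$ are $O_*(n^{-1/2})$. Since $\|(\widehat{\mathbf S}+\lambda\mathbf I)^{-1}\|\le K^{d+1}$ and $\|\mathbf B\|\le CK^C$,
\begin{equation}\label{eq:B}
\widehat{\mathbf B}-\mathbf B=(\widehat{\mathbf S}+\lambda\mathbf I)^{-1}\big\{\widehat{\bm\Gamma}-\bm\Gamma-(\widehat{\mathbf S}-\mathbf S)\mathbf B\big\}=O_*(n^{-1/2}).
\end{equation}
Substituting \eqref{eq:weightedlinear}, \eqref{eq:D} and \eqref{eq:B} into \eqref{eq:estimator} proves \eqref{eq:linear}.

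The $\bm\xi_k$ are independent, centered and bounded by $CK^C$. The bound on second moments follows from \eqref{eq:linear} and the Cauchy--Schwarz inequality. For the bound involving $f$, the remainder in \eqref{eq:linear} costs at most $CK^Cn^{-1/2}$. Following Lindeberg, replace the $\bm\xi_k$ one at a time by independent normal vectors with the same first two moments. By a third-order Taylor expansion, each of the $n$ replacements costs at most $CK^Cn^{-3/2}$. The argument for $\widehat\p^w$ is the same, starting from \eqref{eq:weightedlinear}.
\end{proof}

\subsection{Structure of the Covariance Matrix}\label{sec:structure}

To describe the bound we need a notion of limit for heterogeneous clusters of arbitrary sizes. We say that a sequence of laws in $\mathcal M_n$ \emph{converges} if its marginals converge in total variation to some $F_1,\dots,F_d$ and, for every $M$ and every $M$-type $t$,
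\begin{equation}\label{eq:limit}
\frac1n\sum_{k:\ \m_k\wedge M=t}\mathcal L(\X_k^M)\ \longrightarrow\ \pi_t^MP_t^M\quad\text{weakly},
\end{equation}
where $\pi_t^M\ge0$ and $P_t^M$ is a probability measure. The collection of limits is denoted by $\mu$. For fixed marginals, tightness and a diagonal argument show that every sequence of designs and laws has a convergent subsequence.

The simplest instance is the \emph{stable case}. Here Assumption \ref{as:bounded} holds, every size vector $t$ that occurs has a positive limiting fraction, and the clusters of size $t$ have a common law $P_t$ that does not depend on $n$.

Fix $\mu$ and $M$, drop the superscript $M$, and keep only the types with $\pi_t>0$. Let $\mathcal H$ be the Hilbert space of families $s=(s_t)$ with
\[
\langle s,s'\rangle=\sum_t\pi_t\int s_ts_t'\,dP_t.
\]
A \emph{score} is a family $g=(g_{tav})$, $v\le t_a$, of functions in $L_0^2(F_a)$, the centered square integrable functions. It defines an element of $\mathcal H$ by $g_t(\mathbf x)=\sum_{a,v}g_{tav}(x_{av})$. We say that $g$ \emph{represents} $\bl$ if
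\begin{equation}\label{eq:represent}
\sum_{t,v}\pi_tg_{tav}=\varphi_a:=\bl^\top\bm\phi_a,\qquad a=1,\dots,d.
\end{equation}
Such scores exist by Assumption \ref{as:balance}. Weighted estimators correspond to the special scores in which every $g_{tav}$ is a multiple of $\varphi_a$.

Let $\mathcal N$ be the closure in $\mathcal H$ of the scores representing $\mathbf0$. All scores representing the $b$th unit vector have the same projection $\psi_b$ on $\mathcal N^\perp$. Put $\bm\psi=(\psi_1,\dots,\psi_d)^\top$, with value $\bm\psi_t$ on type $t$, and $\V_M^*=(\langle\psi_b,\psi_{b'}\rangle)_{b,b'}$. If $g$ represents $\bl$, then
\begin{equation}\label{eq:pythagoras}
\|g\|^2=\bl^\top\V_M^*\bl+\|g-\bl^\top\bm\psi\|^2,
\end{equation}
and the last term can be made arbitrarily small. A score at level $M$ yields one at level $M+1$, with the same norm and the same sums \eqref{eq:represent}, by ignoring visit $M+1$. Hence $\V_M^*$ decreases in the positive semidefinite order to a limit $\V^*$, and
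\begin{equation}\label{eq:bound}
\bl^\top\V^*\bl=\inf_M\ \inf\big\{\|g\|^2:\ g\text{ represents }\bl\text{ at level }M\big\}.
\end{equation}
Under Assumption \ref{as:bounded}, $\V^*=\V_M^*$.

\begin{theorem}\label{thm:cov}
Under Assumption \ref{as:balance} the following hold.
\begin{enumerate}
\item[(a)] $\V_n\le\V_n^u\le C\mathbf I$ for every law in $\mathcal M_n$.
\item[(b)] Under Assumption \ref{as:bounded} there is a sequence $\epsilon_n\to0$ such that $\V_n\le\V_n^w+\epsilon_n\mathbf I$ for every law in $\mathcal M_n$ and every weighting $w$.
\item[(c)] For every convergent sequence of laws and every $\bl$, $\limsup_n\bl^\top\V_n\bl\le\bl^\top\V^*\bl$.
\item[(d)] In the stable case, $\V_n\to\V^*$ and
\[
\sqrt n(\widetilde\p-\p)=\frac1{\sqrt n}\sum_k\bm\psi_{\m_k}(\X_k)+o_P(1)\ \xrightarrow{d}\ N(\mathbf0,\V^*).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The vector $\mathbf B\bl$ minimizes the right side of the following inequality, which therefore holds for every $\bm\beta$:
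\begin{equation}\label{eq:ridge}
\bl^\top\V_n\bl\le\frac1n\sum_kE(\bl^\top\bm\zeta_k-\bm\beta^\top\bm\eta_k)^2+\lambda\|\bm\beta\|^2.
\end{equation}
The choice $\bm\beta=\mathbf0$ proves (a).

By a cosine polynomial we mean a finite linear combination of the $J_r$, $r\ge1$. Fix $M$ and cosine polynomials $Q_{tav}$ indexed by the $M$-types. Let $\|Q\|^2$ be the sum of the squares of all their coefficients. Under the $n$th law put
\[
g_{tav}=Q_{tav}(G)-\int Q_{tav}(G)\,dF_a,\qquad\Delta_a=\varphi_a-\sum_{t,v}\pi_{nt}^Mg_{tav}.
\]
Suppose that $K$ exceeds $M$ and all the degrees. For $j=(t',a,i,r)$, let $-\beta_j$ be the coefficient of $J_r$ in $Q_{t'\wedge M,a,i}$ if $i\le M$, and zero otherwise. Since $\sum_{t':\,t'\wedge M=t}\pi_{nt'}^K=\pi_{nt}^M$, the definition of $\bm\eta_k$ gives
\[
\bl^\top\bm\zeta_k-\bm\beta^\top\bm\eta_k=g_{\m_k\wedge M}(\X_k^M)+\sum_{a,v}u_{ka}\Delta_a(X_{kav}).
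\]
Also $\|\bm\beta\|^2\le(K+1)^d\|Q\|^2$. By \eqref{eq:ridge} and Minkowski's inequality,
\begin{equation}\label{eq:key}
(\bl^\top\V_n\bl)^{1/2}\le\Big\{\frac1n\sum_kE\,g_{\m_k\wedge M}(\X_k^M)^2\Big\}^{1/2}
+N_0\sum_a\|\Delta_a\|_{L^2(F_a)}+\frac{2^{d/2}\|Q\|}{\sqrt K}.
\end{equation}

(b) Let $\|\bl\|=1$. All $F_b$ are nondecreasing, so $|\varphi_a(x)-\varphi_a(y)|\le2|G(x)-G(y)|$. Thus $\varphi_a=f_a(G)$ for a $2$-Lipschitz function $f_a$ on $[0,1]$. Fix $\epsilon>0$. By the Arzel\`a--Ascoli and Stone--Weierstrass theorems there is a finite set of cosine polynomials, depending only on $\epsilon$, such that every such $f_a$ is, up to an additive constant, uniformly within $\epsilon$ of a member $Q_a$.

Take $Q_{tav}=w_n(t,a,v)Q_a$ for the types that occur, and zero for the others. Then $|g_{tav}-w_n(t,a,v)\varphi_a|\le2\epsilon|w_n(t,a,v)|$ and $|\Delta_a|\le2\epsilon$. The norm $\|Q\|$ is bounded in terms of $\epsilon,d,M,W$. By \eqref{eq:key},
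\[
(\bl^\top\V_n\bl)^{1/2}\le(\bl^\top\V_n^w\bl)^{1/2}+2\epsilon d(W+N_0)+o(1)
\]
uniformly in $\bl$, in $w$ and in the law. Since $\V_n^w$ is bounded and $\epsilon$ is arbitrary, (b) follows.

(c) We first work under the limit $\mu$. If $X\sim F_a$, then $X$ is recovered almost surely from $G(X)$ by the quantile function of $G$, also when there are ties. Hence the centered cosine polynomials in $G$ are dense in $L_0^2(F_a)$. By \eqref{eq:bound}, for any $\epsilon>0$ we can therefore choose $M$ and polynomials $Q_{tav}$, equal to zero when $\pi_t=0$, whose score $g^\infty$ under $\mu$ satisfies
\[
\|g^\infty\|\le(\bl^\top\V^*\bl)^{1/2}+\epsilon,\qquad
N_0\sum_a\Big\|\varphi_a-\sum_{t,v}\pi_tg^\infty_{tav}\Big\|_{L^2(F_a)}\le\epsilon.
\]
Use these polynomials in \eqref{eq:key}. The marginals converge in total variation, so the bounded functions $g_{tav}$ and $\Delta_a$ converge uniformly to their counterparts under $\mu$. The second term of \eqref{eq:key} thus has limit at most $\epsilon$, and the third tends to zero.

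The first term tends to $\|g^\infty\|$. If the $g^\infty_{tav}$ are continuous, this follows from \eqref{eq:limit}. In general, approximate each $g^\infty_{tav}$ in $L^2(F_a)$ by a bounded continuous function. By Minkowski's inequality the error involves only the marginals, which converge in total variation. Letting $\epsilon\to0$ proves (c).

(d) For $K\ge M$ we have $\bl^\top\bm\xi_k=g^{(n)}_{\m_k}(\X_k)$ for a score $g^{(n)}$ consisting of bounded functions. By \eqref{eq:e}, $\sum_{t,v}\pi_{nt}g^{(n)}_{tav}=\varphi_a$ at every point. Hence $\bar g^{(n)}_{tav}=(\pi_{nt}/\pi_t)g^{(n)}_{tav}$ represents $\bl$, and $\|\bar g^{(n)}\|^2=\{1+o(1)\}\bl^\top\V_n\bl$. Part (c) and \eqref{eq:pythagoras} give
\begin{equation}\label{eq:scorelimit}
\bl^\top\V_n\bl\to\bl^\top\V^*\bl,\qquad\|\bar g^{(n)}-\bl^\top\bm\psi\|\to0.
\end{equation}
Consequently $\|g^{(n)}-\bl^\top\bm\psi\|\to0$, and $n^{-1/2}\sum_k\bl^\top\{\bm\xi_k-\bm\psi_{\m_k}(\X_k)\}\to0$ in $L^2$. Now apply \eqref{eq:linear} and the central limit theorem within each type.
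\end{proof}

\subsection{Estimation of the Asymptotic Covariance Matrix}

The residuals of the regression in \eqref{eq:estimator} provide the covariance estimator
\[
\widehat\V_n=\frac1n\sum_k\widehat{\bm\xi}_k\widehat{\bm\xi}_k^\top,\qquad
\widehat{\bm\xi}_k=\widehat{\bm\zeta}_k-\widehat{\mathbf B}^\top\widehat{\bm\eta}_k.
\]
It is positive semidefinite by construction.

\begin{theorem}\label{thm:covest}
Under Assumption \ref{as:balance}, $\widehat\V_n-\V_n=O_*(n^{-1/2})$.
\end{theorem}

\begin{proof}
By \eqref{eq:plugin} and \eqref{eq:B}, $\widehat{\bm\xi}_k-\bm\xi_k=O_*(n^{-1/2})$ uniformly in $k$. Since $\|\bm\xi_k\|\le CK^C$, it follows that $\widehat\V_n=n^{-1}\sum_k\bm\xi_k\bm\xi_k^\top+O_*(n^{-1/2})$. This average has mean $\V_n$, and Lemma \ref{lem:moments}(i) applies.
\end{proof}

\subsection{Optimality of the Covariance Matrix}

We now compare $\widetilde\p$ with all estimators. For a given sequence of designs, let $\mathcal S(\mu)$ be the set of sequences of laws in $\mathcal M_n$ that converge to $\mu$.

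In the stable case, a \emph{path} is a family $\epsilon\mapsto(P_{t,\epsilon})_t$ through $(P_t)_t$ that respects the equality of marginals and is differentiable in quadratic mean at zero. Let $\p(\epsilon)$ be its effect vector. An estimator $\widehat{\bm\vartheta}_n$ of $\p$ is \emph{regular} if $\sqrt n\{\widehat{\bm\vartheta}_n-\p(n^{-1/2})\}$ has the same limit law under $\epsilon=n^{-1/2}$ for all paths.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{as:balance} hold.
\begin{enumerate}
\item[(a)] If $\mathcal S(\mu)$ is nonempty, then for every $\bl$ and all estimators $\widehat\vartheta_n$ there is a sequence in $\mathcal S(\mu)$ along which $\liminf_nnE(\widehat\vartheta_n-\bl^\top\p)^2\ge\bl^\top\V^*\bl$. Consequently
\[
\inf_{(\widehat\vartheta_n)}\ \sup_{\mathcal S(\mu)}\ \limsup_n\ nE(\widehat\vartheta_n-\bl^\top\p)^2=\bl^\top\V^*\bl,
\]
and $\bl^\top\widetilde\p$ attains the infimum for all $\mu$ and $\bl$ simultaneously.
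\item[(b)] In the stable case $\widetilde\p$ is regular, and the limit law of every regular estimator is the convolution of $N(\mathbf0,\V^*)$ with a probability measure.
\end{enumerate}
\end{theorem}

We use the H\'ajek--Le Cam theorems in the following form \citep[Theorems 3.11.2 and 3.11.5]{vw1996}. Let experiments indexed by $\mathbf z$ in a Euclidean space be locally asymptotically normal with nonsingular information $\mathcal I$, and let the parameter satisfy $\sqrt n\{\vartheta_n(\mathbf z)-\vartheta_n(\mathbf0)\}\to\mathbf A\mathbf z$. If the normalized error of an estimator has a limit law that is free of $\mathbf z$, then this law has $N(\mathbf0,\mathbf A\mathcal I^{-1}\mathbf A^\top)$ as a convolution factor. For a real parameter, every estimator satisfies
\begin{equation}\label{eq:lam}
\sup_{\mathcal Z\text{ finite}}\ \liminf_n\ \max_{\mathbf z\in\mathcal Z}\ nE_{\mathbf z}\{\widehat\vartheta_n-\vartheta_n(\mathbf z)\}^2\ge\mathbf A\mathcal I^{-1}\mathbf A^\top.
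\end{equation}
Independent sampling from a family that is differentiable in quadratic mean is locally asymptotically normal \citep[Theorem 7.2]{vdv1998}.

\begin{proof}
(a) Fix $M$. Lemma \ref{lem:family} in the Appendix provides laws $P_{t,\bm\theta}$ with common marginals $F_{a,\bm\theta}$, likelihood scores $\bm\psi_t$ and effects $\p+\V_M^*\bm\theta+o(\|\bm\theta\|)$. For $\mathbf z$ in the range of $\V_M^*$ and $\bm\theta=\mathbf z/\sqrt n$, generate a cluster of $M$-type $t$ as follows. If $\pi_t>0$, draw $\X_k^M$ from $P_{t,\bm\theta}$. If $\pi_t=0$, draw its coordinates independently from the $F_{a,\bm\theta}$. In both cases set $X_{kav}=X_{ka1}$ for $v>M$. This defines a law in $\mathcal M_n$.

There are $o(n)$ clusters of the second kind, and each has squared Hellinger distance $O(1/n)$ from its law at $\mathbf z=\mathbf0$. Together they contribute $o_P(1)$ to the log-likelihood ratio. The experiments are therefore locally asymptotically normal with information $\sum_t\pi_t\int\bm\psi_t\bm\psi_t^\top dP_t=\V_M^*$. With $\mathbf A=\bl^\top\V_M^*$, the bound in \eqref{eq:lam} is $\bl^\top\V_M^*\bl$. (If $\V_M^*=\mathbf0$, this bound holds trivially.)

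Hence there are a finite set $\mathcal Z_M$ and an integer $\bar n_M$ such that two statements hold for $n\ge\bar n_M$. First, some $\mathbf z\in\mathcal Z_M$ has normalized risk at least $\bl^\top\V_M^*\bl-1/M$. Second, for all $\mathbf z\in\mathcal Z_M$, the marginals and the level-$M$ measures in \eqref{eq:limit} are within $1/M$ of their limits in total variation, summed over cells and types.

Take $\bar n_M$ strictly increasing. For $\bar n_M\le n<\bar n_{M+1}$, use the level-$M$ construction with the $\mathbf z$ from the first statement. The measures at lower levels are images of those at level $M$, so this sequence belongs to $\mathcal S(\mu)$. Its risk satisfies the stated bound. The matching upper bound follows from Theorems \ref{thm:clt} and \ref{thm:cov}(c).

(b) The convolution statement follows from the same family with $\mathbf A=\V_M^*$. For regularity, take a path with likelihood score $s\in\mathcal H$ and marginals $F_{a,\epsilon}$. Let $\bar g$ be one of the bounded scores $\bar g^{(n)}$ in \eqref{eq:scorelimit}. It satisfies \eqref{eq:represent} at every point, so \eqref{eq:identity} gives
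\[
\bl^\top\{\p(\epsilon)-\p\}=\sum_a\int\varphi_a\,dF_{a,\epsilon}+O(\epsilon^2)
=\sum_t\pi_t\int\bar g_t\,dP_{t,\epsilon}+O(\epsilon^2)=\epsilon\langle\bar g,s\rangle+o(\epsilon).
\]
The left side does not depend on the choice of $\bar g$. By \eqref{eq:scorelimit}, its derivative at zero is therefore $\langle\bl^\top\bm\psi,s\rangle$. By Theorem \ref{thm:cov}(d) and Le Cam's third lemma, this is also the shift in the limit law of $\sqrt n\,\bl^\top(\widetilde\p-\p)$ under $\epsilon=n^{-1/2}$. Thus $\widetilde\p$ is regular.
\end{proof}

\section{Test Statistics and Confidence Interval}\label{sec:tests}

To test $H_0^p$ we use the ANOVA-type quadratic form, calibrated through estimated eigenvalues as in \cite{brunner2017}. Let $q_{1-\alpha}(\V)$ be the $(1-\alpha)$-quantile of $\mathbf Z^\top\V^{1/2}\mathbf T\V^{1/2}\mathbf Z$. The test rejects when
\[
n\,\widetilde\p^\top\mathbf T\widetilde\p>q_{1-\alpha}(\widehat\V_n).
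\]
The confidence interval for $\bl^\top\p$ is $\bl^\top\widetilde\p\pm z_{1-\alpha/2}(\bl^\top\widehat\V_n\bl/n)^{1/2}$.

\begin{corollary}
Let Assumption \ref{as:balance} hold and let $\delta>0$. The rejection probability tends to $\alpha$ uniformly over the laws in $\mathcal M_n$ with $\mathbf T\p=\mathbf0$ and $\operatorname{tr}(\mathbf T\V_n)\ge\delta$. The coverage probability tends to $1-\alpha$ uniformly over the laws with $\bl^\top\V_n\bl\ge\delta$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:cov}(a), any sequence of such laws has a subsequence along which $\V_n$ converges to some $\V$. Along it, $\sqrt n(\widetilde\p-\p)\xrightarrow{d}N(\mathbf0,\V)$ and $\widehat\V_n\to\V$ in probability, by Theorems \ref{thm:clt} and \ref{thm:covest}. If $\operatorname{tr}(\mathbf T\V)>0$, the limiting quadratic form has a continuous distribution function that is strictly increasing on $[0,\infty)$. Hence $q_{1-\alpha}$ is continuous at $\V$. Slutsky's lemma gives both limits along the subsequence, and uniformity follows because the original sequence was arbitrary.
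\end{proof}

\section{Comparison with Weighted Estimators}\label{sec:comparison}

This section concerns the stable case. Fix $\bl$ and put $v^*=\bl^\top\V^*\bl$. The smallest asymptotic variance available from weights is
\[
v^{\rm wt}=\inf\Big\{\|g\|^2:\ g_{tav}=w_{tav}\varphi_a,\ \sum_{t,v}\pi_tw_{tav}=1\text{ for all }a\Big\}.
\]
The weights here may depend on $\bl$ and on the unknown law.

\subsection{Dependent Replicates}

Suppose that each cluster lies in a single cell. Let $\mathcal E$ be the class of laws under which the visits of a cluster are independent and identically distributed given a latent variable, with a mechanism that depends only on the cell. This is the nonparametric random effects model. For $M\ge2$ put
\[
\kappa_M=\frac{(1+\sqrt M)^2}{4\sqrt M}.
\]

\begin{theorem}\label{thm:kappa}
(a) For every such design with sizes at most $M$, we have $v^{\rm wt}\le\kappa_Mv^*$ on $\mathcal E$, and
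\[
\limsup_n\ \sup_{\mathcal E}\big\{nE(\bl^\top\widetilde\p-\bl^\top\p)^2-\kappa_Mv^*\big\}\le0.
\]
(b) For the design and law of Section \ref{sec:example} and $\bl=(-1,1)^\top$, we have $v^{\rm wt}=\kappa_Mv^*>0$.

\noindent(c) For that design and $\bl$, every $0\le\kappa<\kappa_M$ and all estimators $\widehat\vartheta_n$,
\[
\liminf_n\ \sup_{\mathcal E}\big\{nE(\widehat\vartheta_n-\bl^\top\p)^2-\kappa v^*\big\}>0.
\]
\end{theorem}

Thus $\widetilde\p$ attains the bound at each fixed law, and it also achieves the best factor that can be guaranteed uniformly.

\begin{proof}
(a) Both minimizations separate over cells. Fix a cell with $\varphi=\varphi_a\ne0$, and take norms and inner products in $L_0^2(F_a)$. Let $\pi_m$ be the fraction of clusters that lie in this cell and have size $m$. Put $\pi_+=\sum_m\pi_m$ and $\bar m=\sum_mm\pi_m/\pi_+$.

Define an operator $R$ by $\langle g,Rh\rangle=\operatorname{Cov}\{g(X_1),h(X_2)\}$ for two visits of one cluster. This is the covariance of the conditional means given the latent variable, so $0\le R\le I$. Averaging a score over permutations of the visits preserves \eqref{eq:represent} and does not increase its norm. We may thus assume that each visit of a cluster of size $m$ has score $g_m/m$. The problem is then to minimize
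\begin{equation}\label{eq:cellproblem}
\sum_m\pi_m\langle g_m,\Sigma_mg_m\rangle\quad\text{subject to}\quad\sum_m\pi_mg_m=\varphi,\qquad\Sigma_m=\frac{I+(m-1)R}m.
\end{equation}
Put
\[
f(y)=\Big\{\sum_m\frac{\pi_mm}{1+(m-1)y}\Big\}^{-1},\qquad
\rho=\frac{\langle\varphi,R\varphi\rangle}{\|\varphi\|^2},\qquad
b(m)=\frac m{1+(m-1)\rho}.
\]
The minimizer of \eqref{eq:cellproblem} is $g_m=\Sigma_m^{-1}f(R)\varphi$, with value $\langle\varphi,f(R)\varphi\rangle$. Among multiples of $\varphi$ the minimum is $\|\varphi\|^2f(\rho)$, attained by the weight $f(\rho)/\{1+(m-1)\rho\}\le N_0$ per visit.

The function $f$ is concave on $[0,1]$, since it is the minimum of the affine functions $\sum_m\pi_m\omega_m^2\{1+(m-1)y\}/m$ over $\sum_m\pi_m\omega_m=1$. By the spectral theorem, $f(R)\ge f(0)(I-R)+f(1)R$, so
\begin{equation}\label{eq:chord}
\langle\varphi,f(R)\varphi\rangle\ge\frac{\|\varphi\|^2}{\pi_+}\Big(\frac{1-\rho}{\bar m}+\rho\Big)=\frac{\|\varphi\|^2}{\pi_+b(\bar m)},
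\end{equation}
with equality when $R$ is a projection. The ratio of the two minima is therefore at most $\pi_+b(\bar m)/\sum_m\pi_mb(m)$. This last quantity is known from the comparison of equal and unequal cluster sizes \citep{vanbreukelen2007}.

It equals one if $\rho=1$. Otherwise put $x=\rho/(1-\rho)$, so that $b(m)=m(1+x)/(1+mx)$. On $[1,M]$ this concave function lies above its chord $(m+Mx)/(1+Mx)$. The ratio is thus at most
\begin{equation}\label{eq:kappa}
\frac{(1+x)(1+Mx)}{(1+\bar mx)(1+Mx/\bar m)}
\le\frac{(1+x)(1+Mx)}{(1+\sqrt Mx)^2}
=1+\frac{(\sqrt M-1)^2x}{(1+\sqrt Mx)^2}\le\kappa_M.
\end{equation}
Summing over cells gives $v^{\rm wt}\le\kappa_Mv^*$.

Now form the optimal weights with the fractions at sample size $n$. They define a weighting with $W=MN_0$, and $\bl^\top\V_n^w\bl\to v^{\rm wt}$ uniformly on $\mathcal E$. The second claim follows from Theorems \ref{thm:clt} and \ref{thm:cov}(b).

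(b) In Section \ref{sec:example}, $\varphi_a(y)=\pm(y-\frac12)$ and $R$ is conditional expectation given the class, which is a projection. We have $\rho=3\gamma(1-\gamma)=\rho_M$, so $x=1/\sqrt M$. The sizes are $1$ and $M$, with $\bar m=\sqrt M$. Every inequality in \eqref{eq:chord}--\eqref{eq:kappa} is therefore an equality, and
\begin{equation}\label{eq:v0}
v^*=v_0:=\frac2{3(1+\sqrt M)},\qquad v^{\rm wt}=\frac{1+\sqrt M}{6\sqrt M}=\kappa_Mv_0.
\end{equation}
Part (c) is proved in Appendix \ref{app:uniform}.
\end{proof}

In the same example, equal weights for subjects correspond to $g_m=\varphi/\pi_+$, and equal weights for visits to $g_m=m\varphi/(\pi_+\bar m)$. Inserting either choice in \eqref{eq:cellproblem} and summing over the two cells gives $v_0(M+1)/(2\sqrt M)$. This is the first row of Table \ref{tab:example}.

\subsection{Incomplete Clusters}

Weights can also be far from efficient when there are no replicates.

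\begin{theorem}\label{thm:missing}
Consider one group, two periods and $M=1$, and let $\pi_c>0$ be the fraction of complete clusters. Then $v^{\rm wt}\le v^*/\pi_c$ for every law. For $\bl=(-1,1)^\top$ the constant $1/\pi_c$ cannot be reduced.
\end{theorem}

\begin{proof}
Let $\pi_1,\pi_2$ be the fractions of the two incomplete types. Let $(X_1,X_2)$ be a complete cluster and put $Y=\varphi_1(X_1)+\varphi_2(X_2)$. Any score representing $\bl$ satisfies
\[
Y=\pi_cg_c(X_1,X_2)+\pi_1g_1(X_1)+\pi_2g_2(X_2).
\]
Jensen's inequality gives $v^*\ge EY^2$. Using only the complete clusters gives $v^{\rm wt}\le EY^2/\pi_c$.

For sharpness let $X_1$ be uniform on $[0,1]$ and $X_2=X_1+\tau$ modulo one, with $\tau>0$ small. Then $Y=X_2-X_1$ and $EY^2=\tau(1-\tau)=(1-\rho)/6$, where $\rho>0$ is the correlation of $X_1$ and $X_2$. Either coordinate determines $Y$, say $Y=h_1(X_1)=h_2(X_2)$. In cell $a$, give incomplete clusters the score $h_a$ and complete clusters the score $(\varphi_a-\pi_ah_a)/\pi_c$. This represents $\bl$, and $g_c=Y$. Hence $v^*=EY^2$.

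Weights $w_a$ for complete and $w_a'$ for incomplete clusters must satisfy $\pi_cw_a+\pi_aw_a'=1$. Their variance is
\[
\frac1{12}\Big\{\pi_c(w_1^2+w_2^2-2\rho w_1w_2)+\sum_a\pi_aw_a'^2\Big\}
\ge\frac1{12}\sum_a\big\{\pi_c(1-\rho)w_a^2+\pi_aw_a'^2\big\}
\ge\frac{(1-\rho)/6}{\pi_c+1-\rho},
\]
where the last step uses the Cauchy--Schwarz inequality and $\pi_a\le1$. Letting $\tau\to0$ completes the proof.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

The assumption that all visits in a cell share one marginal distribution is what makes weighted estimators of relative effects consistent. It also supplies many rank statistics that estimate zero, and weights use only a few of them. Using all of them leads to the covariance matrix $\V^*$, which no estimator improves in the sense of Theorem \ref{thm:lower}. The resulting central limit theorem needs neither bounded cluster sizes nor any condition on the dependence within clusters. Theorems \ref{thm:kappa} and \ref{thm:missing} show that the gain over the best weights can be arbitrarily large. The gain can also be nil, for example when $\varphi$ is an eigenfunction of $R$ in \eqref{eq:cellproblem}.

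The results are first-order asymptotic statements. We have not studied the choice of $K$ or the small-sample behavior by simulation, and Theorem \ref{thm:kappa}(c) shows that the sample size needed to realize the gain must depend on the law. The bound refers to the model $\mathcal M_n$; further assumptions linking the joint laws of different clusters may lower it. Finally, when the clusters grow and their dependence is weak, $\V^*$ can vanish. Our theorems then give an error $o_P(n^{-1/2})$ but do not identify the best faster rate, which remains open.

\section{Appendix}

\subsection{Moment Bounds}

\begin{lemma}\label{lem:moments}
Let $Y_1,\dots,Y_n$ be independent, let $q\ge1$, and let $\|\cdot\|_q$ denote the $L^q$ norm.
\begin{enumerate}
\item[(i)] If $|h_k|\le1$ and $Eh_k(Y_k)=0$, then $\|n^{-1}\sum_kh_k(Y_k)\|_q\le C_qn^{-1/2}$.
\item[(ii)] If $|h_{kl}|\le1$, and $Eh_{kl}(Y_k,y)=Eh_{kl}(y',Y_l)=0$ for all $y,y'$ and $k\ne l$, then $\|n^{-2}\sum_{k,l}h_{kl}(Y_k,Y_l)\|_q\le C_qn^{-1}$.
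\end{enumerate}
\end{lemma}

\begin{proof}
These bounds are standard. It suffices to take $q$ even. In (ii) the terms with $k=l$ contribute at most $1/n$ and may be removed. Expand the $q$th power of the sum. A product has mean zero if some index occurs in it only once. The remaining products contain at most $q/2$ distinct indices in (i) and at most $q$ in (ii). Their numbers are $O(n^{q/2})$ and $O(n^q)$ respectively, and each is bounded by one.
\end{proof}

\subsection{A Least Favorable Family}

The natural perturbation $(1+\bm\theta^\top\bm\psi_t)P_t$ respects the equality of marginals but need not be positive. We take its positive part and then repair the marginals by coupling. This requires no condition on $P_t$.

\begin{lemma}\label{lem:family}
Fix $\mu$ and $M$ as in Section \ref{sec:structure}. For $\bm\theta\in\mathbb R^d$ there are probability measures $P_{t,\bm\theta}$, for $\pi_t>0$, and $F_{a,\bm\theta}$, equal to $P_t$ and $F_a$ at $\bm\theta=\mathbf0$, such that
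\begin{enumerate}
\item[(i)] coordinate $(a,v)$ has law $F_{a,\bm\theta}$ under $P_{t,\bm\theta}$;
\item[(ii)] both families are differentiable in quadratic mean at $\mathbf0$, the first with likelihood score $\bm\psi_t$;
\item[(iii)] the effect vector of $(F_{a,\bm\theta})_a$ is $\p+\V_M^*\bm\theta+o(\|\bm\theta\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take two distinct positions $(t,a,v)$ and $(t',a,v')$ in the same cell, and $h\in L_0^2(F_a)$. The score with entries $h/\pi_t$ and $-h/\pi_{t'}$ at these positions, and zero elsewhere, represents $\mathbf0$. It is therefore orthogonal to $\bm\psi$. As $h$ is arbitrary and each $\bm\psi_t$ has mean zero,
\[
\mathbf h_a(x)=E_{P_t}(\bm\psi_t\mid X_{av}=x)
\]
does not depend on $(t,v)$. Thus the signed measure $(1+\bm\theta^\top\bm\psi_t)P_t$ has marginals $(1+\bm\theta^\top\mathbf h_a)F_a$.

Let $\bar P_{t,\bm\theta}$ and $F_{a,\bm\theta}$ be the positive parts of these signed measures, normalized to mass one. The negative part of $1+y$ is at most $y^21\{|y|>1\}$, and $\bm\psi_t$ and $\mathbf h_a$ are square integrable. Each measure therefore changes by $o(\|\bm\theta\|^2)$ in total variation. In particular, the $(a,v)$ marginal of $\bar P_{t,\bm\theta}$ is within $o(\|\bm\theta\|^2)$ of $F_{a,\bm\theta}$.

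Draw a vector from $\bar P_{t,\bm\theta}$. Apply to each coordinate the transition kernel of a maximal coupling between its law and $F_{a,\bm\theta}$, and let $P_{t,\bm\theta}$ be the law of the result. Then (i) holds. There are at most $dM$ coordinates, so $P_{t,\bm\theta}$ is within $o(\|\bm\theta\|^2)$ of $\bar P_{t,\bm\theta}$ in total variation, and hence within $o(\|\bm\theta\|)$ in Hellinger distance.

For all real $y$ we have $|\sqrt{(1+y)_+}-1-y/2|\le\min(y^2,|y|)$. The normalizing constants are $1+o(\|\bm\theta\|^2)$. By dominated convergence, $\bar P_{t,\bm\theta}$ and $F_{a,\bm\theta}$ are differentiable in quadratic mean with likelihood scores $\bm\psi_t$ and $\mathbf h_a$. Together with the Hellinger bound, this proves (ii).

By \eqref{eq:identity}, the $b$th effect has gradient $\sum_a\int\phi_{ab}\mathbf h_a\,dF_a$ at $\bm\theta=\mathbf0$. If $g$ represents the $b$th unit vector, this gradient equals
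\[
\sum_{t,a,v}\pi_t\int g_{tav}\mathbf h_a\,dF_a=\langle g,\bm\psi\rangle=\langle\psi_b,\bm\psi\rangle,
\]
which proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:kappa}(c)}\label{app:uniform}

We first find a parametric family in which the risk is at least $\kappa_Mv_0$, with $v_0$ as in \eqref{eq:v0}. We then show that its members are limits of mixtures of laws in $\mathcal E$ with $v^*$ close to $v_0$. Hiding structure on a fine random partition is a known device; see \cite{robins1997}. Write $\rho=\rho_M$, and note that $1-\rho=\rho\sqrt M$.

\emph{The parametric family.} For small $\theta$ define densities on $[0,1]$ by
\[
f_{a1}(x)=1+\theta\ell_a\sqrt M\,(x-\tfrac12),\qquad f_{a0}(x)=1+\theta\ell_a(x-\tfrac12)/\sqrt M.
\]
Under $P_\theta$, with probability $\rho$ all visits of a cluster in cell $a$ equal one draw from $f_{a1}$. Otherwise they are independent draws from $f_{a0}$. The marginal density is
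\[
f_a(x)=\rho f_{a1}(x)+(1-\rho)f_{a0}(x)=1+\theta\ell_a(x-\tfrac12).
\]
For clusters of size $M$, use as dominating measure the sum of the uniform laws on $[0,1]^M$ and on its diagonal. The density is $\rho f_{a1}(x)$ on the diagonal and $(1-\rho)\prod_vf_{a0}(x_v)$ off it. It is a polynomial in $\theta$ with bounded coefficients and is bounded away from zero near $\theta=0$. The family is therefore differentiable in quadratic mean.

The Fisher information at zero is $1/12$ for size one and $(\rho M+1-\rho)/12=\sqrt M/12$ for size $M$. Its average over the design is $\mathcal I=\sqrt M/\{6(1+\sqrt M)\}$. By \eqref{eq:identity}, $\bl^\top\p$ has derivative $1/6$ at zero. The bound in \eqref{eq:lam} is thus $1/(36\,\mathcal I)=\kappa_Mv_0$. Given $\epsilon>0$, there are consequently $\theta_n=O(n^{-1/2})$ such that, for all large $n$,
\begin{equation}\label{eq:parametricrisk}
nE_{\theta_n}(\widehat\vartheta_n-\bl^\top\p)^2>\kappa_Mv_0-\epsilon.
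\end{equation}

\emph{The random laws.} Fix $n$ and $\theta=\theta_n$. Divide $[0,1]$ into $H$ equal intervals. Independently for each cell $a$ and each interval $I$, include $I$ in a set $A_a$ with probability $\rho\int_If_{a1}/\int_If_a$. Given $A=(A_1,A_2)$, generate a cluster in cell $a$ by drawing $Z$ from $f_a$. If $Z\in A_a$, all visits equal $Z$. Otherwise they are independent draws from $f_a$ conditioned on $A_a^c$.

This law $P_A$ belongs to $\mathcal E$. It has the same marginals as $P_\theta$, and hence the same $\p$. Its latent variable, which is $Z$ on $A_a$ and a single extra state on $A_a^c$, is a function of any one visit. The operator $R_a$ is therefore a conditional expectation, and so a projection. Equality in \eqref{eq:chord} gives
\[
v^*(P_A)=2\sum_a\Big\{\frac{\|\varphi_a\|^2}{\sqrt M}+\Big(1-\frac1{\sqrt M}\Big)\|R_a\varphi_a\|^2\Big\},\qquad
\|R_a\varphi_a\|^2=\int_{A_a}\varphi_a^2f_a+\frac{\big(\int_{A_a^c}\varphi_af_a\big)^2}{\int_{A_a^c}f_a}.
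\]
For continuous $h$, the variable $\int_{A_a}hf_a$ has variance $O(1/H)$, and its mean tends to $\rho\int hf_{a1}$ as $H\to\infty$. For $h=1$ the mean is exactly $\rho$. Hence
\[
\|R_a\varphi_a\|^2\ \longrightarrow\ \rho\int\varphi_a^2f_{a1}+(1-\rho)\Big(\int\varphi_af_{a0}\Big)^2\quad\text{in probability}.
\]
As $\theta\to0$, this limit tends to $\rho/12$ and $\|\varphi_a\|^2$ tends to $1/12$. These values give $v^*=v_0$. So, for every sufficiently large fixed $n$, the event
\[
\Omega_H=\Big\{v^*(P_A)\le v_0+\epsilon,\quad\Big|\int_{A_a^c}f_a-(1-\rho)\Big|\le H^{-1/4}\text{ for }a=1,2\Big\}
\]
has probability tending to one as $H\to\infty$.

\emph{Comparison of risks.} Under $P_A$, a cluster of size one has density $f_a$. A cluster of size $M$ has density
\[
f_a(x)1_{A_a}(x)\ \text{ on the diagonal},\qquad
\Big(\int_{A_a^c}f_a\Big)^{1-M}\prod_vf_a(x_v)1_{A_a^c}(x_v)\ \text{ off it}.
\]
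For almost every data set, the values occurring in these expressions are distinct. For large $H$ they lie in different intervals. The corresponding indicators are then independent, and $\Pr(x\in A_a)\to\rho f_{a1}(x)/f_a(x)$. On $\Omega_H$ the factors $(\int_{A_a^c}f_a)^{1-M}$ converge uniformly to $(1-\rho)^{1-M}$. It follows that the joint density of the $n$ clusters, multiplied by $1_{\Omega_H}$ and averaged over $A$, converges almost everywhere to the joint density under $P_\theta$.

By Fatou's lemma and \eqref{eq:parametricrisk}, there are $H$ and $A\in\Omega_H$ such that the normalized risk under $P_A$ exceeds $\kappa_Mv_0-\epsilon$. For all large $n$, the supremum in Theorem \ref{thm:kappa}(c) is therefore at least $(\kappa_M-\kappa)v_0-(1+\kappa)\epsilon$. This is positive for small $\epsilon$. \qed

\end{document}
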